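# Relative-error guarantees for black-box variational inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for black-box variational inference bound an additive optimization error, which can be far larger than the approximation error of the variational family. For dense Gaussian families and smooth log-concave targets, we show that the first error can be made a fraction $\eta$ of the second, at a cost that does not depend on how small the second is. For strongly log-concave targets in dimension $d$ with condition number $\kappa$, it suffices to evaluate the log-density and its gradient $\tilde O((d^2+\kappa\sqrt d)/\eta)$ times. We prove lower bounds matching both terms up to logarithms, the second in high dimension and for small $\eta$. We also show that derivatives alone cannot achieve any finite approximation ratio. The main tool is a gradient estimator whose noise is bounded by the KL divergence itself.

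## 1 Introduction

Gaussian variational inference (VI) replaces a posterior $\pi=p(\cdot\mid x)$ on $\mathbb R^d$ by a Gaussian $q^*=\mathcal N(m^*,\Sigma^*)$ that minimizes
$$F(q):=\mathrm{KL}(q\,\|\,\pi).$$
Up to the constant $\log p(x)$, this is the negative evidence lower bound. We call $F^*=F(q^*)$ the *approximation error* and $\Delta(q)=F(q)-F^*$ the *optimization error*. In the black-box model, a *query* at $z$ returns $\log p(z,x)$ and its gradient.

Domke, Garrigos and Gower [1] proved that proximal and projected stochastic gradient descent (SGD) solve this problem when $\log p$ is smooth. Their rate is $1/\sqrt T$ for log-concave targets and $1/T$ for strongly log-concave targets. With the sticking-the-landing (STL) estimator [2], convergence improves as the target approaches a Gaussian, and it is exponential when $F^*=0$. This suggests a stronger statement covering all three cases: is there a method whose optimization error decays like $F^*/T$?

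There are two obstacles. First, the noise of STL is governed by the Fisher divergence, which can exceed $F$ by an arbitrary factor. In fact, we show that every derivative-only method fails. Second, estimators built from values of $\log p$ have heavy tails, so their noise can carry both a factor $d^2$ and a factor $\kappa$.

> **Main results (informal).** Let $\pi$ be log-concave and $M$-log-smooth. With probability at least $0.9$, Algorithm 1 returns a Gaussian $\hat q$ with
> $$\mathrm{KL}(\hat q\,\|\,\pi)\le(1+\eta)\min_{q\text{ Gaussian}}\mathrm{KL}(q\,\|\,\pi).$$
> The number of queries (Thm. 11) is
> - $\tilde O((d^2+\kappa\sqrt d)/\eta)$ if $\pi$ is $\mu$-strongly log-concave and $\kappa=M/\mu$;
> - $\tilde O((d^2+M^2R^4\sqrt d)/\eta)$ in general, where $R$ bounds the solution.
>
> The first bound is optimal up to logarithms when $\kappa\le d^{3/2}$. For larger $\kappa$ it is optimal when the dimension is at least polylogarithmic and $\eta$ is slightly below $1/d$ (Thm. 12). Without values of $\log p$, no finite ratio is attainable (Prop. 13).

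Thus the rate is $\tilde O(F^*/T)$ with or without strong log-concavity, and Gaussian targets are recovered exactly. The argument has three steps.

1. We establish *structural properties* of the residual $\log(q/\pi)$. Convexity lets its mean, which is $F$, control the region where its gradient is large and the curvature on that region.
2. We build a *gradient estimator* that uses values where the residual is small, gradients where its slope is moderate, and differences of gradients where it is steep.
3. We give an *optimization* method that exploits the resulting noise bound, and refine its output to remove all additive error.

### 1.1 Related work

The general guarantees we know of are additive. Kim et al. [3] summarize the strongly convex bounds of [1, 4] as $O(d\kappa^2\operatorname{tr}(\mu\Sigma^*)/\varepsilon)$ gradient queries for accuracy $\varepsilon$ in rescaled squared Wasserstein distance. Refining [5], they obtain the leading term $d\kappa/\varepsilon$ with full Hessians. Lai and Chen [6] give affine-invariant bounds for stochastic natural gradient methods, also with Hessians. Without strong convexity, Vaidyan et al. [7] extend the $1/\sqrt T$ rate to the last iterate.

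Two works on nearly Gaussian targets are closest to ours. Kim, Ma and Gardner [8] bound the noise of STL by a Fisher divergence, and prove an $O(d\kappa^2\log(1/\varepsilon))$ bound for Gaussian targets. Park, Jang and Chen [9] obtain $\tilde O(d\sqrt\kappa+\lambda_H^2d^3/\varepsilon)$, where $\lambda_H$ is a normalized Lipschitz constant of the Hessian. Neither the Fisher divergence nor $\lambda_H^2$ is bounded by a multiple of $F^*$, and Prop. 13 applies to all these algorithms.

Park et al. also prove a $\kappa^{1-o(1)}$ lower bound, by penalizing the squared distance to a ball with one hidden cap removed. Our second lower bound uses this device with the many random caps of Nazarov [10]. Our first is modeled on active regression, where Chen and Price [11] determined the cost of relative error.

Several other ingredients are borrowed. Fitting $\log p$ by least squares is due to Salimans and Knowles [12] and is analyzed in [13]. Centering a score estimator with an independent sample is as in VarGrad [14]. Our curvature estimator uses the randomized telescoping of Rhee and Glynn [15], and controls spectral tails by the trace as in Hutch++ [16]. Fast rates from noise bounded by the loss appear in [17].

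## 2 Properties of the VI problem

Fix $\eta\in(0,1]$. The letters $c,C$ denote positive universal constants. With $\kappa$ as defined below and a sufficiently large universal constant $c_0$, put
$$\epsilon=\Big(\frac{\eta}{2d\kappa}\Big)^{c_0},\qquad L=c_0\log\frac1\epsilon,\qquad K=2+\log\kappa,\qquad \bar F=F+\epsilon .$$
The symbols $\lesssim$ and $\tilde O$ hide factors $CL^C$, and $\mathsf P$ denotes any quantity at most $C(d\kappa)^C$. Matrix norms are Frobenius norms, and $u\sim\mathcal N(0,I)$. Proofs for this section are in Appendices B and C.

### 2.1 Assumptions and structural properties

Write $\pi=e^{-V}$. We assume that $V$ is convex and $M$-smooth, and that one of the following holds.

**(A)** $V$ is $\mu$-strongly convex, and we are given $m_0$ with $|\nabla V(m_0)|^2\le\mu d$. Here $\kappa=M/\mu$.

**(B)** A minimizer $q^*$ exists, and we are given $m_0,R$ with $|m^*-m_0|\le R$ and $\Sigma^*\preceq R^2I$. Here $\kappa=MR^2$.

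In case (A), gradient descent supplies $m_0$ in $O(\kappa)$ queries times a logarithm of the initial error. We translate so that $m_0=0$ and rescale so that $\mu=1$ or $R=1$. This preserves KL divergences and makes $V$ $\kappa$-smooth. Define
$$\mathcal W=\{\mathcal N(m,\Sigma):\ |m|\le\bar R,\ \ I/\kappa\preceq\Sigma\preceq I\},$$
where $(\bar R,\alpha)=(2\sqrt d,\ 1/2)$ under (A) and $(\bar R,\alpha)=(1,\ c/(\kappa\sqrt K))$ under (B).

For $q=\mathcal N(m,\Sigma)$, the whitened potential, its almost-everywhere Hessian, and the *residual* are
$$U(u)=V(m+\Sigma^{1/2}u),\qquad H=\nabla^2U,\qquad r(u)=\log\frac q\pi(m+\Sigma^{1/2}u).$$
Thus $r=U-|u|^2/2+\text{const}$, $\mathbb Er=F(q)$ and $\mathbb Ee^{-r}=1$. We call $q$ *admissible* if $U$ is $2\kappa$-smooth and $|\nabla U(0)|\le10\kappa\sqrt d$.

**Lemma 1.** *We have $q^*\in\mathcal W$ and $F^*\lesssim d$. Every $q=\mathcal N(m,\Sigma)$ with $|m-m^*|\le2\bar R$ satisfies $\Delta(q)\ge\alpha|m-m^*|^2$. Every Gaussian within Hellinger distance $c$ of $\mathcal W$ is admissible.*

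**Lemma 2.** *If $V$ is convex and $\kappa'$-smooth and $\Sigma\succeq I/\kappa'$, then $\mathbb E_q|\nabla\log(q/\pi)|^2\le3\kappa'(F+\sqrt{dF})$.*

The square root in Lemma 2 is too large for a relative guarantee when $F$ is small. The next bounds are linear in $\bar F$.

**Lemma 3.** *Let $q$ be admissible and $B=8Ld^{3/4}$. Then:*

1. $\mathbb E\min(r^2,|r|)\le3F$.
2. $\mathbb P(|\nabla r|\ge t)\le CL^2d\bar F/t^2$ *for* $8L\sqrt d\le t\le B$.
3. *For every $\beta\in\mathbb R$,*
$$\mathbb E\Big[\mathbf 1_{|\nabla r|\ge2B}\big(\operatorname{tr}H+\mathbf 1_{|r-\beta|<1}|\nabla r|^2\big)\Big]\lesssim\sqrt d\,\bar F .$$

### 2.2 Gradient estimators

Let $\Theta$ be the space of pairs of a vector and a symmetric matrix, and set $\varphi(u)=(u,(uu^\top-I)/\sqrt2)\in\Theta$. The map $\theta\mapsto\langle\theta,\varphi\rangle$ is an $L^2$ isometry onto the centered polynomials of degree at most two. In the whitened coordinates of $q$, every Gaussian can be written uniquely as $q_\theta\propto q\,e^{-\langle\theta,\varphi\rangle}$. We want to estimate the natural gradient direction
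$$\mathcal G(q):=\mathbb E[r\varphi]=\big(\mathbb E\nabla r,\ (\mathbb EH-I)/\sqrt2\big).$$

**Curvature from gradients.** We first construct a surrogate $Z$ for $H(u)$. Draw $j$ uniformly from $\{N_0+1,\dots,2N_0\}$, where $N_0=\lceil e^L\rceil$. Set $s=2^{-j}$ and
$$Y(v)=\frac{\nabla U(\sqrt{1-s^2}\,u+sv)-\nabla U(\sqrt{1-s^2}\,u-sv)}{2s}.$$
With $k=\lceil\log_2 2d\rceil$, define
$$G_i=\Big(2^{-i}\sum_{a=1}^{2^i}Y(v_a)Y(v_a)^\top\Big)^{1/2}\quad(0\le i<k),\qquad G_k=\frac1d\sum_{a=1}^dY(v_a)v_a^\top .$$
For $i<k$, the $v_a$ are fresh independent standard Gaussians. For $G_k$, they are the columns of a Haar orthogonal matrix, all multiplied by one independent $\chi_d$ variable. With independent $\xi_i\sim\mathrm{Bernoulli}(2^{-i})$, let
$$Z_0=G_0+\sum_{i=1}^k2^i\xi_i(G_i-G_{i-1}),$$
computing only the matrices that are needed. Finally, draw three more standard Gaussians and put $\hat\tau=\sum_{a=1}^3\langle v_a,Y(v_a)\rangle\ge0$. Let $Z$ be the average of $1+\lfloor\hat\tau/d^{3/2}\rfloor$ independent copies of $Z_0$, with $u$ and $s$ held fixed.

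**Lemma 4.** *Let $q$ be admissible. Let $J:\mathbb R^d\to\mathbb R^{d\times d}$ and $\chi:\mathbb R^d\to[0,1]$ be $\mathsf P$-Lipschitz. Then $\|\mathbb E[J(u)(Z-H(u))]\|\le\epsilon^2$, and*
$$\mathbb E[\chi\|Z\|^2]\lesssim(d^{3/2}+\kappa)\,\mathbb E[\chi\operatorname{tr}H]+\epsilon,\qquad \mathbb E[\chi\cdot\#\text{queries}]\lesssim1+d^{-3/2}\,\mathbb E[\chi\operatorname{tr}H].$$

**The estimator.** Fix a smooth nondecreasing $\chi_0$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $b\ge1$, let $w_b(y)=\chi_0(|y|/b)\,y$. Its Jacobian $J_b$ is $C$-Lipschitz in operator norm and satisfies $0\preceq J_b\preceq CI$. It vanishes for $|y|\le b$ and equals $I$ for $|y|\ge2b$.

Let $\psi$ clip a real number to $[-1,1]$. Draw an independent copy $u'$ of $u$, and set
$$\rho=r(u)-r(u'),\qquad W=w_{4B}(\nabla r(u)),\qquad J=J_{4B}(\nabla r(u)).$$
The unknown normalizing constant cancels in $\rho$. With $\operatorname{sym}A=(A+A^\top)/2$, define
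$$\begin{aligned}
\mathsf E&=\operatorname{sym}\Big[\psi(\rho)(uu^\top-I)+\big(\mathbf 1_{|\rho|\ge1}\nabla r(u)-W\big)u^\top+J(Z-I)\Big],\\
\mathsf g&=\Big(\psi(\rho)u+\mathbf 1_{|\rho|\ge1}\nabla r(u),\ \ \mathsf E/\sqrt2\Big).
\end{aligned}\tag{1}$$
The matrix $Z$ is computed only if $J\ne0$.

**Theorem 5.** *For admissible $q$, the estimator (1) uses $\tilde O(1+F(q)/d)$ queries in expectation, and*
$$|\mathbb E\mathsf g-\mathcal G(q)|\le\epsilon^2,\qquad \mathbb E|\mathsf g|^2\lesssim(d^2+\kappa\sqrt d)\,(F(q)+\epsilon).$$

### 2.3 Challenges for optimization

Theorem 5 bounds the noise in coordinates that move with $q$. Converting to Euclidean parameters could cost another factor $\kappa$, so we update the covariance in the moving coordinates. We also want to avoid any restriction on the step size other than the one imposed by the noise. The following condition is enough.

**Definition 6.** A random vector $\mathsf y$ and a random symmetric matrix $\mathsf E$ form a **KL-bounded estimator** with parameters $(a,b)$ if, at every $q\in\mathcal W$,
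$$\mathbb E\mathsf y=\mathbb E_q\nabla V,\qquad\|\mathbb E\mathsf E-(\mathbb EH-I)\|\le\frac{\epsilon}{K\sqrt d},\qquad \mathbb E\Big[\frac{|\mathsf y|^2}{2\alpha}+(K+1)\|\mathsf E\|^2\Big]\le aF(q)+b .$$

Take $\mathsf E$ from (1), and take the STL vector $\mathsf y=\nabla\log(q/\pi)(z)$ with $z\sim q$. By Lemma 2 and Theorem 5, this pair is KL-bounded with
$$a=b\lesssim\mathcal Q:=d^2+\kappa\sqrt d/\alpha.\tag{2}$$

## 3 Stochastic optimization with KL-bounded estimators

We give a global method, followed by two tools for small values of $F$. Proofs are in Appendix D.

### 3.1 Clipped stochastic gradient descent

**Definition 7 (Clip-SGD).** Start from $q_0=\mathcal N(0,I)$. At $q_t=\mathcal N(m_t,\Sigma_t)$, draw a fresh estimator $(\mathsf y_t,\mathsf E_t)$ and set
$$m_{t+1}=\operatorname{proj}_{|m|\le\bar R}\Big(m_t-\frac\gamma\alpha\mathsf y_t\Big),\qquad \Gamma_t=I+\operatorname{clip}_{[-1/2,\,1/2]}(\gamma\mathsf E_t),$$
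$$\Sigma_{t+1}=\operatorname{clip}_{[1/\kappa,\,1]}\big(\Sigma_t^{1/2}\Gamma_t^{-2}\Sigma_t^{1/2}\big),$$
where clipping acts on eigenvalues.

To first order, the covariance step is the usual natural gradient step.

**Theorem 8.** *Run Clip-SGD with a KL-bounded estimator and $0<\gamma\le\min(1,1/(4a))$. Let $N=\lceil KL/\gamma\rceil$ and $\upsilon=\gamma(aF^*+b)+\epsilon$. Then*
$$\frac1N\sum_{t=N}^{2N-1}\mathbb E\Delta(q_t)\le9\upsilon,\qquad\frac1{2N}\sum_{t=0}^{2N-1}\mathbb E\Delta(q_t)\le4d+4\upsilon .$$

### 3.2 Local refinement

Because $b>0$ in (2), Theorem 8 leaves an additive error. When $F$ is small, full natural gradient steps reduce it geometrically. When $F$ is not small, short steps are harmless. Write $d_H$ for the Hellinger distance.

**Lemma 9.** *Let $q$ be admissible and $\mathcal G=\mathcal G(q)$.*

1. *If $q'$ is Gaussian and $d_H(q,q')\le L^{-3}$, then $\Delta(q')\le2\Delta(q)+CL^2(1+F(q))\,d_H(q,q')^2$.*
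2. *Suppose $F(q)\le L^{-6}$. Then $|\mathcal G|\le L^{-2}/2$, and every Gaussian $q'$ with $F(q')\le2L^{-6}$ equals $q_\theta$ for some $|\theta|\le L^{-2}$. On this ball,*
$$\big|F(q_\theta)-F(q)+\langle\theta,\mathcal G\rangle-\tfrac12|\theta|^2\big|\le10^{-4}|\theta|^2.\tag{3}$$
3. *If $F(q)\le L^{-6}$ and $|\xi|\le L^{-2}/2$, then $\Delta(q_{\mathcal G+\xi})\le\Delta(q)/4+|\xi|^2$.*

One regression removes the remaining error $\epsilon$. Given points $z_1,\dots,z_n$, let $\hat V$ be the least-squares fit to the values $-\log p(z_i,x)$ by a polynomial of degree at most two.

**Lemma 10.** *Suppose $F^*\le\sqrt\epsilon$, and draw $n=\lceil L^8d^2/\eta\rceil$ independent points from $q^*$. With probability at least $0.99$, $e^{-\hat V}$ normalizes to a Gaussian whose optimization error is at most $\eta L^{-5}F^*$.*

## 4 Solving VI with relative-error guarantees

Set $\eta_1=\eta L^{-16}$. The algorithm needs no knowledge of $F^*$. Proofs for this section are in Appendices E and F.

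**Algorithm 1.**

1. Run Clip-SGD with the estimator in (2) and $\gamma=\eta_1/(2000a)$. Let $q^{(1)}$ be a uniformly random iterate among $q_N,\dots,q_{2N-1}$.
2. Starting from $q^{(1)}$, take $\lceil L\rceil$ steps $q\leftarrow q_\theta$, where $\theta$ averages $\tilde O(\mathcal Q/\eta)$ independent copies of $\mathsf g$ at $q$. Call the result $q^{(2)}$. If a step fails to give a Gaussian within Hellinger distance $L\sqrt{\eta_1}$ of $q^{(1)}$, end this stage with $q^{(2)}=q^{(1)}$.
3. Compute $\hat V$ from $\lceil L^8d^2/\eta\rceil$ samples of $q^{(2)}$. If $e^{-\hat V}$ normalizes to a Gaussian within Hellinger distance $L\sqrt\epsilon$ of $q^{(2)}$, return that Gaussian. Otherwise return $q^{(2)}$.

**Theorem 11 (Relative error).** *With probability at least $0.9$, Algorithm 1 returns a Gaussian $\hat q$ with $F(\hat q)\le(1+\eta)F^*$ within*
$$\tilde O\Big(\frac{d^2+\kappa\sqrt d}{\eta}\Big)\ \text{ queries under (A)},\qquad\tilde O\Big(\frac{d^2+\kappa^2\sqrt d}{\eta}\Big)\ \text{ queries under (B)}.$$
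*The hidden factors are polynomial in $\log(2d\kappa/\eta)$ and do not depend on $F^*$.*

Under (A), strong convexity turns this into the parameter bound $\mu\|\hat w-w^*\|^2\le2\eta F^*$ for $w=(m,\Sigma^{1/2})$, the error measure used in [1].

When $F^*$ is large and $\kappa$ is small, an additive bound can be better than Theorem 11. Theorem 8 covers that case too. Under (A), Lemma 2 shows that the plain STL matrix $\mathsf E=\operatorname{sym}(\nabla r\,u^\top)$ gives $a\lesssim\kappa d$ and $b\lesssim\kappa d^2$. Hence $\tilde O(\kappa d^2/\eta)$ gradient queries give $\mathbb E\Delta\le\eta$.

For the lower bounds, let $\kappa\ge4$, and let $\mathcal C(d,\kappa)$ be the class of targets satisfying (A) with $\mu=1/2$, $M=\kappa/2$ and $m_0=0$. Algorithms may be adaptive and randomized, with unlimited computation.

**Theorem 12 (Lower bounds).** *Suppose an algorithm makes at most $T$ queries and achieves $F(\hat q)\le(1+\eta)F^*$ with probability at least $0.9$ on every target in $\mathcal C(d,\kappa)$.*

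1. *If $d\ge2$ and $\eta\le c$, then $T\ge c\,d^2/\eta$.*
2. *If $d\ge L^4$ and $\eta\le L^{-10}/d$, then $T\ge c\,\kappa\sqrt d/(L^2\eta)$.*

For example, the second case applies to $\kappa=d^2$ and $\eta=d^{-2}$ for all large $d$.

**Proposition 13 (Values are necessary).** *Fix $T<\infty$ and $\Lambda\ge1$. No algorithm that sees only derivatives of $\log p$, of any positive orders, at $T$ points achieves $F(\hat q)\le\Lambda F^*$ with probability $0.9$ on every infinitely differentiable target in $\mathcal C(d,4)$.*

## 5 Discussion

These results concern query complexity. We have not optimized the logarithmic factors, which are large. The analysis assumes exact evaluations, and the finite differences defining $Z$ use a scale with polynomially many bits. If Hessian-vector products are available, one can instead take $Y(v)=H(u)v$, and the finite-difference error disappears from the proof.

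Two cases remain open. For $\kappa>d^{3/2}$, we do not know the optimal complexity outside the range of Theorem 12(2). Under (B), we do not know whether the factor $\kappa^2$ is necessary. It enters only through the growth constant $\alpha$.

## A Notation and standard facts

The constants $c,C$ do not depend on $c_0$, which is chosen last. We may therefore assume that $L$ exceeds any given constant, that $\epsilon$ is below any given power of $\eta/(Ld\kappa)$, and that $e^{-L}=\epsilon^{c_0}$ is below any given power of $\epsilon$. We write $\|X\|_k$ for $L^k$ norms, and use Gaussian integration by parts for locally Lipschitz functions of polynomial growth.

**(F1)** With probability at least $1-e^{-L}$, we have $|u|^2\le d+2\sqrt{dL}+2L$ [18]. This threshold is at most $d+4L\sqrt d\le5Ld$.

**(F2)** If $X$ is a polynomial in $u$ of degree at most two, Gaussian hypercontractivity gives $\|X\|_k\le k\|X\|_2$ for $k\ge2$. Hence $\mathbb P(|X|>eL\|X\|_2)\le e^{-L}$, and $\mathbb Ee^{8|X|}\le C$ if $\|X\|_2\le c$.

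**(F3)** With $d_H^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$, we have $\mathrm{TV}\le d_H\le\sqrt{\mathrm{KL}}$. Moreover, $d_H(q,q_\theta)$ and $|\theta|$ agree up to constant factors whenever either is at most $c$. To see this, make $q$ standard and $q_\theta$ diagonal, with means $b_i$ and variances $\sigma_i^2$, and compare
$$-\log\Big(1-\frac{d_H^2}2\Big)=\sum_i\Big[\frac12\log\frac{1+\sigma_i^2}{2\sigma_i}+\frac{b_i^2}{4(1+\sigma_i^2)}\Big],\qquad|\theta|^2=\sum_i\Big[\frac{(\sigma_i^{-2}-1)^2}2+\frac{b_i^2}{\sigma_i^4}\Big].$$

**(F4)** For admissible $q$, we have $|\nabla r|\le C\kappa(\sqrt d+|u|)$ and hence $|r-F|\le C\kappa(d+|u|^2)$. If $|X|\le\mathsf P(1+F)(1+|u|)^8$, then by Cauchy–Schwarz an event of probability $Ce^{-L}$ contributes at most $\epsilon(1+F)\le\bar F$ to $\mathbb E|X|$.

## B Structural properties

### B.1 Proof of Lemma 1

Stationarity gives $\mathbb E_{q^*}\nabla V=0$ and $\mathbb E_{q^*}\nabla^2V=(\Sigma^*)^{-1}$. Thus $\mathcal G(q^*)=0$, and in both cases $I/\kappa\preceq\Sigma^*\preceq I$. Let $\bar z$ minimize $V$.

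*Case (A).* We have $|\bar z|\le\sqrt d$ and
$$d=\mathbb E_{q^*}\langle\nabla V(z),z-\bar z\rangle\ge\mathbb E_{q^*}|z-\bar z|^2\ge|m^*-\bar z|^2 .$$
So $q^*\in\mathcal W$. The energy $\mathbb E_qV$ is $1$-strongly convex in $(m,\Sigma^{1/2})$ and the negative entropy is convex [1]. This gives the growth bound with $\alpha=1/2$.

*Case (B).* Here $q^*\in\mathcal W$ by assumption. Whiten at $q^*$, so that $U$ is $\kappa$-smooth and $\mathbb EH=I$. Write $q$ as the law of $b+(I+A)u$, with $A$ symmetric and $I+A\succ0$. Then $|m-m^*|\le|b|$ and
$$\Delta(q)=\mathcal B(b,A)+\operatorname{tr}(A-\log(I+A)),\qquad\mathcal B(b,A):=\mathbb E[U(u+b+Au)-U(u)]-\operatorname{tr}A .$$
The function $\mathcal B$ is convex and nonnegative, and $\mathcal B(0,A)\le\kappa\|A\|^2/2$.

Let $r_0=(2K)^{-1/2}\le1/2$, and suppose first that $n:=(|b|^2+\|A\|^2)^{1/2}\le r_0$. For $t\in[0,1]$, the density of $\mathcal N(tb,I)$ relative to $\mathcal N(0,I)$ is at least $e^{-2}$ on $\{\langle b,u\rangle\ge-1\}$. The complement has probability at most $e^{-K}\le1/(2\kappa)$. Therefore $\mathbb E[b^\top H(u+tb)b]\ge e^{-2}|b|^2/2$, and Taylor's formula gives $\mathcal B(b,0)\ge c|b|^2$. By convexity,
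$$\mathcal B(b,A)\ge2\mathcal B(b/2,0)-\mathcal B(0,-A)\ge c|b|^2-\kappa\|A\|^2/2 .$$
Hence $\Delta\ge\mathcal B/(3\kappa)+\|A\|^2/3\ge cn^2/\kappa$. Convexity of $\Delta$ in $(b,A)$ extends this to $\Delta\ge(c/\kappa)\min(n^2,r_0n)$ everywhere. For $|m-m^*|\le2$, this is the claimed growth bound.

*Bound on $F^*$.* Apply the growth bound and convexity to $\mathcal N(z,\Sigma^*)$, and then use smoothness. For $|z-m^*|\ge1$ this gives
$$V(z)\ge\min V+\alpha|z-m^*|-\kappa d/2 .$$
So $V\ge\min V+\alpha|z-m^*|/2$ outside the ball of radius $\kappa d/\alpha$ around $m^*$. It follows that $1=\int e^{-V}\le e^{-\min V}(C\kappa d/\alpha)^d$, and
$$F^*\le F(\mathcal N(\bar z,I/\kappa))\le\min V+\tfrac d2\log\kappa\lesssim d .$$

*Admissibility.* By (F3), a Gaussian within distance $c$ of $\mathcal W$ has $\Sigma\preceq2I$ and $|m-m^*|\le5\sqrt d$. Stationarity gives $|\nabla V(m^*)|\le\kappa\sqrt d$. Thus $|\nabla U(0)|\le6\sqrt2\,\kappa\sqrt d$. ∎

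### B.2 Proof of Lemma 2

We use the standard descent argument for a Wasserstein gradient step. Let $\ell=\log(q/\pi)$ and $\mathcal I=\mathbb E_q|\nabla\ell|^2$. The eigenvalues of $\nabla^2\ell$ lie in $[-\kappa',\kappa']$. For $0<t\le1/(2\kappa')$, the map $z\mapsto z-t\nabla\ell(z)$ is therefore bi-Lipschitz.

The image of $q$ under this map has nonnegative KL divergence from $\pi$. Change variables, and use smoothness together with $-\log(1-y)\le y+y^2$ for $|y|\le1/2$:
$$0\le F-t\,\mathbb E_q\langle\nabla V,\nabla\ell\rangle+\tfrac12\kappa't^2\mathcal I+t\,\mathbb E_q\operatorname{tr}\nabla^2\ell+t^2\kappa'^2d .$$
By integration by parts, the two terms linear in $t$ sum to $-t\mathcal I$. Thus $\mathcal I\le\frac43(F/t+t\kappa'^2d)$. Take $t=\min(1/2,\sqrt{F/d})/\kappa'$, or let $t\to0$ if $F=0$. ∎

### B.3 Proof of Lemma 3

Part 1 follows from $F=\mathbb E[e^{-r}-1+r]$ and $e^{-y}-1+y\ge\min(y^2,|y|)/3$.

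For the other parts, let $\delta=1/(L\sqrt d)$, and let $\tilde u\sim\mathcal N(0,\sigma^2I)$ with $1\le\sigma^2\le1+3\delta$. On the set $|y|^2\le\sigma^2(d+4L\sqrt d)$, the log-density of $\tilde u$ relative to $u$ is at most
$$\tfrac d2(\sigma^2-1-\log\sigma^2)+2L\sqrt d\,(\sigma^2-1)\le9 .$$
By part 1, (F1) and (F4), $\mathbb E(|r(\tilde u)|-1)_+\le C\bar F$. So for every coupling of $u$ and $\tilde u$,
$$\mathbb E\big(r(\tilde u)-r(u)-2\big)_+\le C\bar F.\tag{4}$$
Convexity of $U$ also gives
$$r(\tilde u)-r(u)\ge\langle\nabla r(u),\tilde u-u\rangle-|\tilde u-u|^2/2.\tag{5}$$

*Part 2.* Take $\tilde u=u+sv$, where $v$ is an independent standard Gaussian and $s=t/(8L^2d)$. Then $s^2\le\delta$. Given $u$, with probability at least $0.03$ we have both $\langle\nabla r,v\rangle\ge|\nabla r|$ and $|v|^2\le8d$. If also $|\nabla r(u)|\ge t$, the right side of (5) is at least
$$st-4s^2d\ge\frac{t^2}{16L^2d}\ge4 .$$
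Now (4) proves part 2. In particular,
$$\mathbb P(|\nabla r|\ge B)\le C\bar F/\sqrt d.\tag{6}$$

*Part 3.* Take $\tilde u=(1+\delta)u$. When $|u|^2\le5Ld$, we have $\delta^2|u|^2/2\le1$. So (4), (5) and (F4) give $\mathbb E(\langle u,\nabla r\rangle-3/\delta)_+\le C\bar F/\delta$. Together with (6), this yields
$$\mathbb E\big[\mathbf 1_{|\nabla r|\ge B}\,(\langle u,\nabla r\rangle_++d)\big]\lesssim\sqrt d\,\bar F.\tag{7}$$
Let $\omega=2+\psi(r-\beta)\in[1,3]$. Integration by parts for the vector field $\omega\,w_B(\nabla r)$ gives
$$\mathbb E\big[\mathbf 1_{|r-\beta|<1}\langle\nabla r,w_B(\nabla r)\rangle+\omega\operatorname{tr}(J_B(\nabla r)H)\big]=\mathbb E\big[\omega\,\big(\langle u,w_B(\nabla r)\rangle+\operatorname{tr}J_B(\nabla r)\big)\big].$$
Both terms on the left are nonnegative, and their sum dominates the integrand in part 3. The right side is at most a constant times the left side of (7). ∎

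## C Estimators and variance bounds

### C.1 Proof of Lemma 4

Put $\tilde u=\sqrt{1-s^2}\,u+sv$ and $G=\mathbb E_vH(\tilde u)$. Then $0\preceq G\preceq2\kappa I$, and integration by parts gives $\mathbb E_v[Y(v)v^\top]=G$. Define
$$e(v)=Y(v)-Gv,\qquad\nu=\mathbb E_v\big[|e(v)|^2(1+|v|^2)\big].$$

*Step 1: the finite difference is nearly linear at a random scale.* Decompose $\nabla U=\sum_nf_n$ by Hermite degree. The component of $f_n(\tilde u)$ of degree $l$ in $v$ and $n-l$ in $u$ has squared norm $\binom nls^{2l}(1-s^2)^{n-l}\|f_n\|_2^2$. These components are mutually orthogonal, and $s\,e(v)$ is the sum of those with odd $l\ge3$. A binomial variable with parameters $(n,s^2)$ is at least $2$ with probability at most $\min(1,n^2s^4)$. So for fixed $s$,
$$\mathbb E|e|^2\le\sum_{n\ge1}n\|f_n\|_2^2\,\min\big(ns^2,1/(ns^2)\big).$$
The minima sum to at most $3$ over dyadic $s$, and $\sum_nn\|f_n\|_2^2=\mathbb E\|H\|^2\le4\kappa^2d$. Averaging over $j$ gives $\mathbb E|e|^2\le\mathsf Pe^{-L}$. Since $|e(v)|\le4\kappa|v|$, Cauchy–Schwarz gives
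$$\nu\le\mathsf P,\qquad\mathbb E\sqrt\nu\le\mathsf Pe^{-L/4}.\tag{8}$$

*Step 2: accuracy of each level.* In Steps 2 and 3 we condition on $(u,s)$. We claim that
$$\mathbb E\|G_i-G\|^2\le C\big(2^{-i}(\operatorname{tr}G)^2+\nu\big),\qquad0\le i\le k.\tag{9}$$
We use the Araki–Yamagami inequality [19]: for matrices $X,X'$ of the same shape,
$$\|(XX^\top)^{1/2}-(X'X'^\top)^{1/2}\|\le\sqrt2\,\|X-X'\|.$$
Let $i<k$ and $n=2^i$. By this inequality, replacing each $Y(v_a)$ by $Gv_a$ changes $G_i$ by at most $2\nu$ in mean square.

Choose a basis in which $G$ is diagonal, with entries $\lambda_1\ge\dots\ge\lambda_d\ge0$. Gram–Schmidt on the rows of $[v_1\cdots v_n]/\sqrt n$ writes $n^{-1}\sum_av_av_a^\top=\Lambda\Lambda^\top$ with $\Lambda$ lower triangular. Each row $\Lambda_l$ has $\mathbb E|\Lambda_l|^2=1$, and $\sqrt n\,\Lambda_{ll}$ has the law $\chi_{(n+1-l)_+}$.

Hölder's inequality gives $\mathbb E\chi_p\ge p/\sqrt{p+2}$. So $\mathbb E\Lambda_{ll}\ge1-l/(n+1)$, and row $l$ of $\Lambda-I$ has mean squared norm at most $2l/n$. Applying Araki–Yamagami again, and using $l\lambda_l\le\operatorname{tr}G$,
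$$\mathbb E\|(G\Lambda\Lambda^\top G)^{1/2}-G\|^2\le2\,\mathbb E\|G\Lambda-G\|^2\le\frac4n\sum_ll\lambda_l^2\le\frac4n(\operatorname{tr}G)^2 .$$
This proves (9) for $i<k$.

For $i=k$, each $v_a$ is marginally standard Gaussian, so $\mathbb EG_k=G$. Also
$$G_k-G=(|v_1|^2/d-1)\,G+d^{-1}\sum_ae(v_a)v_a^\top .$$
Its mean squared norm is at most $4\|G\|^2/d+2\nu$, which completes (9).

*Step 3: randomizing the level and the number of copies.* Averaging over the $\xi_i$ turns $Z_0$ into $G_k$. So $\mathbb EZ_0=G$, and (9) gives
$$\mathbb E\|Z_0-G\|^2\le\mathbb E\|G_k-G\|^2+\sum_{i=1}^k2^i\,\mathbb E\|G_i-G_{i-1}\|^2\le C\big(k(\operatorname{tr}G)^2+d\nu\big).$$
One copy of $Z_0$ costs $O(k)$ queries in expectation.

Let $n_Z$ be the number of copies. Since $\mathbb E\hat\tau=3\operatorname{tr}G$, we have $\mathbb En_Z\le1+3d^{-3/2}\operatorname{tr}G$. Suppose $G\ne0$, and put $\tau_0=\sum_{a=1}^3v_a^\top Gv_a$. Then $\tau_0/\operatorname{tr}G$ is a convex combination of $\chi_3^2$ variables. Since $\mathbb E[1/\chi_3^2]=1$, Jensen's inequality gives $\mathbb E[1/\tau_0]\le1/\operatorname{tr}G$.

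The function $y\mapsto1/\max(1,y/d^{3/2})$ is $1$-Lipschitz, and $\mathbb E|\hat\tau-\tau_0|\le3\sqrt\nu$. Hence $\mathbb E[1/n_Z]\le d^{3/2}/\operatorname{tr}G+3\sqrt\nu$. Using $\|G\|^2\le2\kappa\operatorname{tr}G$, we conclude that
$$\mathbb EZ=G,\qquad\mathbb E\|Z\|^2\le(2\kappa+Ckd^{3/2})\operatorname{tr}G+\mathsf P\sqrt\nu .$$
These statements also hold when $G=0$.

*Step 4: replacing $G$ by $H$.* Given $s$, the pair $(u,\tilde u)$ is exchangeable. Therefore
$$\mathbb E[J(u)(G-H(u))]=\mathbb E[(J(\tilde u)-J(u))H(u)].$$
This has norm at most $\mathsf Pe^{-L}$, because $s\le e^{-L}$. In the same way, $\mathbb E[\chi\operatorname{tr}G]\le\mathbb E[\chi\operatorname{tr}H]+\mathsf Pe^{-L}$. Step 3 and (8) finish the proof. ∎

### C.2 Proof of Theorem 5

*Mean.* Given $u'$, integration by parts gives
$$\mathbb E[\psi(\rho)u]=\mathbb E[\mathbf 1_{|\rho|<1}\nabla r],\qquad\mathbb E[\psi(\rho)(uu^\top-I)]=\mathbb E[\mathbf 1_{|\rho|<1}\nabla r\,u^\top],$$
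$$\mathbb E[\nabla r\,u^\top]=\mathbb EH-I,\qquad\mathbb E[Wu^\top]=\mathbb E[J(H-I)].$$
So the first component of $\mathsf g$ is unbiased, and the bias of $\mathsf E$ is $\operatorname{sym}\mathbb E[J(Z-H)]$. Lemma 4 bounds it by $\epsilon^2$.

*The value term.* Lemma 3(1) gives $\mathbb P(|\rho|\ge1)\le\mathbb E\psi(\rho)^2\le12F$. By (F1) and (F4), $\mathbb E|\psi(\rho)\varphi|^2\lesssim d^2\bar F$.

*The gradient term.* Let $\Xi=\mathbf 1_{|\rho|\ge1}\nabla r-W$. On $\{|\rho|<1\}$ we have $\Xi=-W$. Lemma 3(3) with $\beta=r(u')$ shows that this event contributes $\lesssim\sqrt d\,\bar F$ to $\mathbb E|\Xi|^2$.

On $\{|\rho|\ge1\}$ we have $|\Xi|\le8\min(|\nabla r|,B)$. By Lemma 3(2),
$$\mathbb E\big[\mathbf 1_{|\rho|\ge1}\min(|\nabla r|,B)^2\big]\le64L^2d\,\mathbb P(|\rho|\ge1)+\int_{8L\sqrt d}^B2t\,\mathbb P(|\nabla r|\ge t)\,dt\lesssim d\bar F .$$
Thus $\mathbb E|\Xi|^2\lesssim d\bar F$, and (F1) and (F4) give $\mathbb E\|\Xi u^\top\|^2\lesssim d^2\bar F$.

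*The curvature term and the cost.* Let $\chi=\chi_0(|\nabla r|/(2B))$, which equals $1$ wherever $J\ne0$. Lemma 3(3) gives $\mathbb E[\chi\operatorname{tr}H]\lesssim\sqrt d\,\bar F$, and (6) gives $d\,\mathbb E\chi\le C\sqrt d\,\bar F$. By Lemma 4,
$$\mathbb E\|J(Z-I)\|^2\lesssim(d^{3/2}+\kappa)\sqrt d\,\bar F,$$
and the expected number of queries is $\lesssim1+\bar F/d$.

*The first component.* It equals $\psi(\rho)u+\Xi+W$, so it remains to show $\mathbb E|W|^2\lesssim\kappa\sqrt d\,\bar F$. If $\mathbb P(W\ne0)\le1/2$, then $|\mathbb EW|^2\le\frac12\mathbb E|W|^2$. The Gaussian Poincaré inequality then gives
$$\mathbb E|W|^2\le2\,\mathbb E\|J(H-I)\|^2\le C\,\mathbb E[\chi(\kappa\operatorname{tr}H+d)]\lesssim\kappa\sqrt d\,\bar F .$$
Otherwise (6) forces $\bar F\ge c$. The bound then follows from $|W|\le|\nabla r|$ and Lemma 2, applied in whitened coordinates. ∎

## D Optimization proofs

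### D.1 Proof of Theorem 8

For a covariance $\Sigma$, let $S=(\Sigma^{-1/2}\Sigma^*\Sigma^{-1/2})^{1/2}$, and let $\tilde S$ be $S$ with its eigenvalues capped at $K$. Define
$$\zeta(s)=\int_1^s\frac{\min(y,K)-1}{y}\,dy\ge0,\qquad D(\Sigma)=\operatorname{tr}\zeta(S),\qquad\Phi(q)=D(\Sigma)+\frac\alpha2|m-m^*|^2 .$$

*Step 1: the covariance step.* Write $\zeta(s)=f(s^2)-\log s$. The function $f$ is concave, since $f'(y)=\min(\sqrt y,K)/(2y)$ is decreasing.

Replacing $\Sigma$ by $\Sigma'=\Sigma^{1/2}\Gamma^{-2}\Sigma^{1/2}$ replaces the spectrum of $S^2$ by that of $S\Gamma^2S$. The tangent inequality for the concave function $\operatorname{tr}f$ gives
$$D(\Sigma')\le D(\Sigma)+\tfrac12\langle\tilde S,\Gamma^2-I\rangle-\log\det\Gamma,\tag{10}$$
with equality to first order at $\Gamma=I$.

For every real $y$, the number $g=1+\operatorname{clip}_{[-1/2,1/2]}(y)$ satisfies $(g^2-1)/2\le y+y^2$ and $\log g\ge y-y^2$. Since $0\preceq\tilde S\preceq KI$, the step of Clip-SGD obeys
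$$D(\Sigma')\le D(\Sigma)+\gamma\langle\tilde S-I,\mathsf E\rangle+(K+1)\gamma^2\|\mathsf E\|^2.\tag{11}$$

*Step 2: clipping the covariance does not increase $D$.* Vary one eigenvalue $\sigma^2$ of $\Sigma$, with unit eigenvector $v$. The first-order form of (10) gives $dD/d\log\sigma=1-v^\top\tilde Sv$. Scalar inequalities give
$$\tfrac12(3I-S^{-2})\preceq\tilde S\preceq\tfrac12(I+S^2).$$
If $\sigma^2\ge1$, then $v^\top S^2v=v^\top\Sigma^*v/\sigma^2\le1$, so the derivative is nonnegative. If $\sigma^2\le1/\kappa$, then $v^\top S^{-2}v=\sigma^2v^\top(\Sigma^*)^{-1}v\le1$, so it is nonpositive. Moving the eigenvalues into $[1/\kappa,1]$ one at a time therefore cannot increase $D$.

*Step 3: the drift.* Let $q\in\mathcal W$. Since $\tilde S^2\preceq S^2$, Jensen's inequality gives the first inequality below. The tangent inequality for $V$ gives the second:
$$\mathbb E_{q^*}V\ge\mathbb EV(m^*+\Sigma^{1/2}\tilde Su)\ge\mathbb E_qV+\langle\mathbb E_q\nabla V,m^*-m\rangle+\langle\mathbb EH,\tilde S-I\rangle .$$
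We also have $-\Delta(q)=\mathbb E_{q^*}V-\mathbb E_qV-\log\det S$. Therefore
$$\langle\mathbb E_q\nabla V,m^*-m\rangle+\langle\mathbb EH-I,\tilde S-I\rangle\le-\Delta(q)-\operatorname{tr}(\tilde S-I-\log S)\le-\Delta(q)-D(\Sigma)/K.\tag{12}$$
For the last step, consider an eigenvalue $s\le\sqrt\kappa$ of $S$. If $s\le K$, its contribution to the trace equals $\zeta(s)$. If $s>K$, its contribution is at least $K/2$, while $\zeta(s)\le K\log s\le K^2/2$.

*Step 4: summation.* Projection is nonexpansive, so the mean step increases $\frac\alpha2|m-m^*|^2$ by at most $\gamma\langle\mathsf y,m^*-m\rangle+\gamma^2|\mathsf y|^2/(2\alpha)$. Combine this with (11) and (12). Since $\|\tilde S-I\|\le K\sqrt d$, the bias of $\mathsf E$ contributes at most $\gamma\epsilon$.

By Lemma 1, $\Delta+D/K\ge\Delta/2+\Phi/K$. Using $\gamma a\le1/4$, we obtain
$$\mathbb E\Phi(q_{t+1})\le(1-\gamma/K)\,\mathbb E\Phi(q_t)-\tfrac\gamma4\,\mathbb E\Delta(q_t)+\gamma\upsilon.\tag{13}$$
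At $q_0$, the eigenvalues of $S$ lie in $[\kappa^{-1/2},1]$, so $\Phi(q_0)\le2Kd$. Iterating (13) gives $\mathbb E\Phi(q_N)\le2Kde^{-L}+K\upsilon$. Summing (13) over $N\le t<2N$ proves the first claim, and summing over $0\le t<2N$ proves the second. ∎

### D.2 Proof of Lemma 9

Let $|\theta|\le L^{-2}$ and $X=\langle\theta,\varphi\rangle$. Write
$$\frac{q_\theta}q=\frac{e^{-X}}{\mathbb Ee^{-X}}=1-X+X' .$$
By (F2), $\|X'\|_4\le C|\theta|^2$ and $\log\mathbb Ee^{-X}=|\theta|^2/2+O(|\theta|^3)$. Hence
$$\mathrm{KL}(q_\theta\|q)=-\mathbb E[(1-X+X')X]-\log\mathbb Ee^{-X}=|\theta|^2/2+O(|\theta|^3).$$
Moreover,
$$F(q_\theta)=\mathrm{KL}(q_\theta\|q)+F(q)-\langle\theta,\mathcal G\rangle+\mathbb E[X'r].$$
Outside an event of probability $e^{-L}$, we have $|X|\le eL|\theta|$ and so $|X'|\le CL^2|\theta|^2$. That event contributes at most $\|X'\|_4\|r\|_4e^{-L/2}$ to $\mathbb E|X'r|$. Lemma 3(1) gives $\mathbb E|r|\le\sqrt{3F}+3F$, and (F4) gives $\|r\|_4\le F+\mathsf P$. With $F=F(q)$, we get
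$$\big|F(q_\theta)-F+\langle\theta,\mathcal G\rangle-\tfrac12|\theta|^2\big|\le C\big(L^{-2}+L^2(\sqrt F+F)\big)|\theta|^2.\tag{14}$$

*Part 1.* By (F3), $q'=q_\theta$ with $|\theta|\le Cd_H(q,q')$. Add (14) for $\theta$ and $-\theta$, and use $F(q_{-\theta})\ge F^*$.

*Part 2.* The coefficient in (14) is now at most $C/L$, which proves (3). By (F3) and the triangle inequality through $\pi$, any $q'$ with $F(q')\le2L^{-6}$ has $|\theta|\le CL^{-3}$. If $|\mathcal G|>L^{-2}/2$, a step of length $L^{-2}/2$ along $\mathcal G$ would decrease $F$ by at least $L^{-4}/12>F$, which is impossible.

*Part 3.* Let $\delta_0=10^{-4}$. Applying (3) to the $\theta$ with $q_\theta=q^*$ gives $\Delta(q)\le|\mathcal G|^2/(2-4\delta_0)$. Applying it to $\theta=\mathcal G+\xi$ gives
$$F(q_\theta)-F(q)\le-(\tfrac12-2\delta_0)|\mathcal G|^2+(\tfrac12+2\delta_0)|\xi|^2 .$$
Together these prove the claim. ∎

### D.3 Proof of Lemma 10

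Whiten at $q^*$ and let $\tilde\varphi=(1,\varphi)$, whose second moment matrix is the identity. Least squares reproduces quadratics exactly. So the fitted density is $q^*_{\hat\theta}$, where $\hat\theta$ is the $\varphi$-coefficient in the regression of $r$ on $\tilde\varphi$.

We use the following result of Oliveira [20, Thm. 1.1]. Take $n$ independent copies of a vector in $\mathbb R^p$ with identity second moment, whose unit marginals have fourth moments at most $h^2$. With probability $1-\delta$, the smallest eigenvalue of their empirical second moment is at least $1-Ch\sqrt{(p+\log(2/\delta))/n}$.

By (F2), this applies to $\tilde\varphi$ with $h\le16$. So with probability $0.999$,
$$|\hat\theta|\le2\,\Big|\frac1n\sum_ir(u_i)\tilde\varphi(u_i)\Big|.$$

Let $\mathcal E=\{|r|\le1,\ |u|^2\le5Ld\}$. Its complement has probability at most $3F^*+e^{-L}$, so all $n$ points lie in $\mathcal E$ with probability $0.999$. By Lemma 3(1),
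$$\mathbb E|\mathbf 1_{\mathcal E}\,r\tilde\varphi|^2\le CL^2d^2F^* .$$
Next we bound the mean. Stationarity gives $\mathbb E[r\tilde\varphi]=(F^*,0)$. For a polynomial $X$ of degree at most two with $\|X\|_2=1$, Hölder's inequality, (F2) and (F4) give
$$\mathbb E[\mathbf 1_{\mathcal E^c}|rX|]\le\|r\mathbf 1_{|r|\le1}\|_2\|X\|_4e^{-L/4}+\|r\|_8\|X\|_8(3F^*)^{3/4}\le\mathsf P\epsilon^{1/8}\sqrt{F^*}.$$
It follows that
$$\mathbb E\Big|\frac1n\sum_i(\mathbf 1_{\mathcal E}\,r\tilde\varphi)(u_i)\Big|^2\le\frac{CL^2d^2F^*}n+\mathsf P\epsilon^{1/4}F^*\le C\eta L^{-6}F^* .$$
By Markov's inequality, $|\hat\theta|^2\le\eta L^{-5}F^*$ with overall probability at least $0.99$. This includes the case $F^*=0$. Finally, (3) at $q^*$ gives $\Delta(q^*_{\hat\theta})\le|\hat\theta|^2$. ∎

## E Proof of Theorem 11

Put $\eta_2=\eta L^{-5}$. By Lemma 1, every Gaussian from which the algorithm samples is admissible. When $F^*\le L^{-6}$, Lemma 9(2) at $q^*$ and (F3) give
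$$d_H(q,q^*)\le C\sqrt{\Delta(q)}\qquad\text{whenever }F(q)\le2L^{-6}.\tag{15}$$

**Stage 1.** By Theorem 8 and Markov's inequality, with probability at least $0.99$,
$$\Delta(q^{(1)})\le\eta_1(1+F^*).\tag{16}$$
The stage takes $\lesssim\mathcal Q/\eta$ steps. By Theorem 8 and $F^*\lesssim d$, the average of $\mathbb EF(q_t)$ is $\lesssim d$. Theorem 5 therefore bounds the expected number of queries by $\tilde O(\mathcal Q/\eta)$. Assume (16) from now on.

**Stage 2.** By Lemma 9(1), every Gaussian in the permitted ball around $q^{(1)}$ has
$$\Delta\le CL^4\eta_1(1+F^*).\tag{17}$$
In particular $F\lesssim d$ there, so each copy of $\mathsf g$ costs $\tilde O(1)$ expected queries. By Theorem 5, we can choose the batch size $\lesssim\mathcal Q/\eta$ so that each error $\xi=\theta-\mathcal G(q)$ has $\mathbb E|\xi|^2\le\eta_1\bar F(q)/L^2$. With probability at least $0.99$, all these errors satisfy $|\xi|^2\le\eta_1\bar F(q)/4$. On that event we claim that
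$$\Delta(q^{(2)})\le\eta_2F^*+\epsilon.\tag{18}$$

If $F^*>L^{-6}/2$, then (17) is at most $CL^{10}\eta_1F^*\le\eta_2F^*$, which proves (18).

If $F^*\le L^{-6}/2$, Lemma 9(3) shows that a step from a point with $\Delta\le2\eta_1$ gives
$$\Delta_{\rm new}\le\Delta/2+\eta_1(F^*+\epsilon)/4 .$$
By induction, $\Delta\le2\eta_1$ throughout. By (15), every iterate is within $C\sqrt{\eta_1}$ of $q^{(1)}$, so the stage does not end early. After $\lceil L\rceil$ steps, the recursion gives (18).

**Stage 3.** If $\eta_2F^*>\epsilon$, then Lemma 9(1) and (18) show that either possible output satisfies
$$\Delta(\hat q)\le4\eta_2F^*+CL^4(1+F^*)\epsilon\le CL^4\eta_2F^*\le\eta F^* .$$

If $\eta_2F^*\le\epsilon$, then $F^*\le\sqrt\epsilon$ and $\Delta(q^{(2)})\le2\epsilon$. By (15), $d_H(q^{(2)},q^*)\le C\sqrt\epsilon$. The $n$ samples from $q^{(2)}$ can therefore be coupled to equal independent samples from $q^*$, except with probability $Cn\sqrt\epsilon\le0.01$.

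By Lemma 10, outside a further event of probability $0.01$, the fitted Gaussian has optimization error at most $\eta_2F^*\le\epsilon$. By (15), it lies within $C\sqrt\epsilon$ of $q^{(2)}$, so it is returned.

Finally, by Markov's inequality, imposing a total budget of $\tilde O(\mathcal Q/\eta)$ queries adds at most $0.01$ to the failure probability. The total is below $0.1$. Substituting the two values of $\alpha$ into (2) gives the stated bounds. ∎

## F Lower bounds

### F.1 Reduction to identifying a matrix

Let $q_0=\mathcal N(0,I)$, which is admissible for every target in $\mathcal C(d,\kappa)$. The traceless symmetric matrices form a subspace of $\Theta$ of dimension $p=d(d+1)/2-1$. By a volume argument, its unit ball contains a $1/2$-separated set $\mathcal A$ with $|\mathcal A|\ge2^p$.

For $A\in\mathcal A$, let $X_A(u)=u^\top Au/\sqrt2$. Define $h_A$ by clipping $X_A$ to $[-1600,1600]$ and subtracting the mean. Then $h_A$ is even, continuous and centered, with $|h_A|\le3200$. By (F2), $\|h_A-X_A\|_2\le0.01$.

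Both constructions draw $A$ uniformly from $\mathcal A$ and then draw a target. For a fixed $\nu>0$, the target will satisfy, with probability at least $0.98$,
$$F(q_0)\le L^{-6},\qquad\eta F(q_0)\le10^{-4}\nu^2,\qquad|\mathcal G(q_0)-\nu A|\le\nu/20.\tag{19}$$

Assume (19), and write $\mathcal G=\mathcal G(q_0)$. By Lemma 9(2), a successful output is $(q_0)_\theta$ with $|\theta|\le L^{-2}$. Its objective exceeds that of $(q_0)_{\mathcal G}$ by at most $\eta F(q_0)$. Hence (3) gives
$$\tfrac12|\theta-\mathcal G|^2\le\eta F(q_0)+10^{-4}(|\theta|^2+|\mathcal G|^2).$$
With (19), this implies $|\theta-\nu A|<\nu/4$. So a successful output identifies $A$.

Suppose observations with law $P_A$ identify $A$ with probability at least $0.85$. Fano's inequality gives, for every reference law $P_0$,
$$\max_A\mathrm{KL}(P_A\|P_0)\ge(0.85p-1)\log2\ge cd^2.\tag{20}$$

### F.2 Proof of Theorem 12(1)

Partition a large box into small cubes with centers $z_j$, with the origin at a vertex. Let $b_j:\mathbb R^d\to[0,1]$ be smooth and supported in the interior of cube $j$. Draw independent signs $\sigma_j$ with means $100\sqrt\eta\,h_A(z_j)$, which is possible for $\eta\le c$. Put
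$$f=\sum_j\sigma_jb_j,\qquad-\log p(z,x)=|z|^2/2+\varepsilon f(z).$$

Let the box grow, the mesh shrink, and the $b_j$ approach the indicators of their cubes. The mean of $\mathbb E_u[f\varphi]$ over the signs tends to $100\sqrt\eta\,\mathbb E[h_A\varphi]$, and $|\mathbb E[h_A\varphi]-A|\le0.01$. Its variance is at most $\mathbb E|\varphi|^2$ times the largest Gaussian mass of a cube, which tends to zero. Since $\mathcal A$ is finite, we can fix the partition and the $b_j$ so that the last condition in (19) holds with probability $0.99$, for $\nu=100\sqrt\eta\,\varepsilon$.

Since $|f|\le1$, Hoeffding's lemma gives
$$F(q_0)=\varepsilon\,\mathbb Ef+\log\mathbb Ee^{-\varepsilon f}\le\varepsilon^2/2 .$$
For small enough $\varepsilon$, all these targets lie in $\mathcal C(d,4)$ and satisfy the first two conditions in (19).

Each query can be answered by revealing at most one sign. Let $P_A$ be the law of the revealed signs, and let $P_0$ be the corresponding law for fair signs. The chain rule gives $\mathrm{KL}(P_A\|P_0)\le CT\eta$. Now (20) gives $T\ge cd^2/\eta$. ∎

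### F.3 Proof of Theorem 12(2)

By part 1, we may assume $\kappa\ge d^{3/2}$. Let $\Psi(t)=\mathbb P(u_1>t)$ and $c_1=1/6400$, and set
$$t^2=\frac{\sqrt d}L,\qquad R_0^2=d+4L\sqrt d,\qquad\tau=L^2\eta d^{3/2},\qquad\lambda=\frac{4\tau}\kappa .$$
The hypotheses give $t^2\ge L$, $R_0^2\le2d$, $\tau\le L^{-8}\sqrt d$ and $\lambda\le4L^{-8}/d$.

Let $\Pi$ be a Poisson process on $\mathbb R^d$ with intensity $\frac{\lambda}{\Psi(t)}(1+c_1h_A(\xi))\,q_0(d\xi)$. Each $\xi\in\Pi$ imposes the constraint $\langle\omega,z\rangle\le t$, where $\omega=\xi/|\xi|$. Let $\mathcal K$ be the set of points with $|z|\le R_0$ that satisfy all these constraints. Define
$$-\log p(z,x)=\Big(1-\frac\tau d\Big)\frac{|z|^2}2+\frac\kappa8\operatorname{dist}(z,\mathcal K)^2 .$$
Half the squared distance to a convex set is convex and $1$-smooth, so this target lies in $\mathcal C(d,\kappa)$.

*Step 1: constraints are rarely violated.* A coordinate of a uniform unit vector has density at most $\sqrt d\,e^{-(d-3)y^2/2}$. So it exceeds $t/R_0$ with probability at most $C\Psi(t')$, where $t'=t\sqrt{d-3}/R_0$. Since $t^2-t'^2\le5$, we have $\Psi(t')\le C\Psi(t)$. Consequently, for any fixed $y$ with $|y|\le R_0$,
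$$\mathbb E\,\#\{\text{constraints violated by }y\}\le C\lambda.\tag{21}$$

*Step 2: the squared distance is almost a sum.* Let
$$S(u)=\sum_{\xi\in\Pi}(\langle\omega,u\rangle-t)_+^2,\qquad e(u)=\frac\kappa8\big(\operatorname{dist}(u,\mathcal K)^2-S(u)\big).$$
Since $\Psi(t+y)\le e^{-ty}\Psi(t)$ for $y\ge0$, we have $\mathbb E_\Pi\mathbb E_uS\le2\lambda/t^2$.

Fix $u$ with $|u|\le R_0$. If its largest violation is $y$, then $tu/(t+y)\in\mathcal K$. Thus $\operatorname{dist}(u,\mathcal K)^2\le(R_0/t)^2S(u)$.

Call a constraint violated by $u$ *bad* if some other constraint is violated by $u$, or by the projection of $u$ onto the first constraint. That projection also lies in the ball. Either no violated constraint is bad and $e(u)=0$, or all of them are bad.

By the Mecke formula, the other points of $\Pi$ remain a Poisson process with the same intensity when one point is singled out. So (21) gives
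$$\mathbb E_\Pi\mathbb E_u\big[|e|\mathbf 1_{|u|\le R_0}\big]\le C\kappa\,\frac{R_0^2}{t^2}\cdot\lambda\cdot\frac\lambda{t^2}\le CL^2\lambda\tau.\tag{22}$$
On the ball, $S$ is at most $R_0^2$ times a Poisson variable of mean at most one. Hence $\mathbb E_\Pi\mathbb E_u[e^2\mathbf 1_{|u|\le R_0}]\le\mathsf P$.

Outside the ball we have
$$\mathbb E_\Pi\mathbb E_u\big[|e|(1+|\varphi|)\mathbf 1_{|u|>R_0}\big]\le\mathsf Pe^{-L/2}.\tag{23}$$
For the distance term, this follows from $\operatorname{dist}(u,\mathcal K)\le|u|$ and (F1). For $S$, rotation invariance reduces the expectation to
$$\lambda\,\mathbb E\big[(u_1-t)^2(1+|\varphi|)\mathbf 1_{|u|>R_0}\ \big|\ u_1>t\big].$$
Under this conditioning, each of the events $u_1>2t$ and $|u|^2-u_1^2>R_0^2-4t^2$ has probability at most $e^{-L}$. Cauchy–Schwarz gives (23).

Now test $e$ against $\langle\theta,\varphi\rangle$ with $|\theta|=1$. On the ball, split according to whether this polynomial exceeds $3L$ in absolute value, and use (F2). The resulting bound is uniform in $\theta$, and it gives
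$$\mathbb E_\Pi\big|\mathbb E_u[e\varphi]\big|\le CL^3\lambda\tau+\mathsf Pe^{-L/4}\le CL^{-5}\tau/d.\tag{24}$$

*Step 3: verification of (19).* By integration by parts, one constraint contributes
$$\frac\kappa4\Big(\mathbb E(u_1-t)_+\,\omega,\ \ \Psi(t)\,\omega\omega^\top/\sqrt2\Big)$$
to $\frac\kappa8\mathbb E_u[S\varphi]$. The sum over $\Pi$ has variance at most $C\kappa\tau\Psi(t)\le\mathsf Pe^{-L/2}$. Since $h_A$ is even, its mean is
$$\Big(0,\ \frac{\tau}{\sqrt2\,d}I+\frac{c_1\tau}{\sqrt2}\,\mathbb E[h_A(\xi)\,\omega\omega^\top]\Big),\qquad\xi\sim q_0 .$$
In $\mathcal G(q_0)$, the term $-\tau|z|^2/(2d)$ of the potential cancels the multiple of $I$. The remaining matrix is traceless, because $\mathbb Eh_A=0$. Its inner product with a traceless symmetric unit matrix $A'$ is $c_1\tau\,\mathbb E[h_AX_{A'}/|\xi|^2]$. Independence of $|\xi|$ and $\omega$ gives
$$\mathbb E\big[X_AX_{A'}/|\xi|^2\big]=\frac{\langle A,A'\rangle}{d+2},\qquad\big\|X_{A'}/|\xi|^2\big\|_2=\frac1{\sqrt{d(d+2)}} .$$
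So that matrix is within $0.02\nu$ of $\nu A$, where $\nu=c_1\tau/(d+2)$. By (24) and Markov's inequality, the last condition in (19) holds with probability $0.99$.

Next, because the distance term is nonnegative,
$$F(q_0)\le\frac\kappa8\,\mathbb E_u\operatorname{dist}(u,\mathcal K)^2+\log\mathbb E_ue^{\frac\tau{2d}(|u|^2-d)} .$$
By (22) and (23), the expectation of this bound over $\Pi$ is at most $C(\tau/t^2+\tau^2/d)\le CL^3\eta d$. Thus $F(q_0)\le CL^3\eta d\le CL^{-7}$ with probability $0.99$. Since $\nu^2\ge cL^4\eta^2d$, the first two conditions in (19) follow.

*Step 4: information per query.* The answer to a query at $z$ is determined by the projection of $z$ onto $\mathcal K$. We find it as follows. Project $z$ onto the ball intersected with the constraints found so far, obtaining $y$. Then *probe* $y$, meaning that we reveal all points of $\Pi$ whose constraints $y$ violates. If there are none, $y$ is the required projection. Otherwise we repeat.

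Given the past, $\Pi$ remains Poisson on the region not yet probed. By (21), each probe finds a new point with conditional probability at most $C\lambda\le1/2$. So answering $T$ queries takes at most $2T$ probes in expectation. Stopping after $200T$ probes loses at most $0.01$ in success probability, and the probes then identify $A$ with probability at least $0.87$.

Let $P_A$ be the law of their outcomes, and let $P_0$ be the law obtained with $h_A$ replaced by $0$. We use the KL formula for Poisson processes and the inequality $(1+y)\log(1+y)-y\le y^2$. These show that each probe contributes at most $C\lambda$ to $\mathrm{KL}(P_A\|P_0)$. By (20),
$$T\ge\frac{cd^2}\lambda\ge\frac{c\,\kappa\sqrt d}{L^2\eta}.\qquad∎$$

### F.4 Proof of Proposition 13

Fix a small $\beta>0$. Choose a smooth staircase $f$ with $f(y+\beta)=f(y)+\beta$ and $|f(y)-y|\le\beta$, which is locally constant outside a fraction $\beta$ of each period. Draw $y_0$ uniformly from $[0,\beta]$, and consider the unnormalized potentials
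$$V_\pm(z)=|z|^2/2\pm\varepsilon f(z_1+y_0).$$
For small $\varepsilon$, both define targets in $\mathcal C(d,4)$.

Run the algorithm on $|z|^2/2$. Its queries do not depend on $y_0$, so with probability at least $1-T\beta$ they all fall where the staircase is locally constant. On that event, the runs on $V_+$ and $V_-$ with the same random seed have the same output.

The potential $V_\pm$ differs from that of $\mathcal N(\mp\varepsilon e_1,I)$ by a function of oscillation at most $2\varepsilon\beta$. By Hoeffding's lemma, this Gaussian has KL divergence at most $\varepsilon^2\beta^2/2$ from the target. By (F3), an output with ratio at most $\Lambda$ must lie within Hellinger distance $(1+\sqrt\Lambda)\varepsilon\beta$ of it.

The two Gaussians are at distance at least $c\varepsilon$. So for small $\beta$, no output succeeds for both signs. The two success probabilities, averaged over $y_0$, therefore sum to at most $1+T\beta<1.8$. ∎
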